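# Leaky Distance Attention Determines Every 3-D Point Cloud up to Boundedly Many Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer becomes rotation invariant when coordinates are hidden and only pairwise distances enter its attention scores. The Sampling Foundational Transformer (SFT) does this with a leaky normalization, and its authors observed that the rank of the token matrix then grows with depth. Distance-only models are known to confuse some 3-D clouds, and existing positive results for them exclude degenerate inputs. In this paper, we give guarantees for every cloud of $n$ distinct points in $\mathbb R^3$, assuming full attention (no sampling) and exact arithmetic. For each $n$, we construct one leaky attention network with $O(\log n)$ layers and $O(n)$ heads and width. It separates every pair of clouds that such a network of any depth can separate. The rank of its token matrix is within a factor $C$ of the limit imposed by the symmetries of the cloud. Its pooled output is shared by at most $C$ non-congruent clouds. Here $C$ is an absolute, non-explicit constant. The proof rests on a geometric theorem: a sufficiently large finite set in $\mathbb R^3$ whose points all see the same multiset of distances is a single orbit of its symmetry group.

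## 1 Introduction

Passing messages that depend only on distances is one of the simplest ways to build an invariant model of shapes or molecules. Nguyen et al. (2024) brought this idea to their Sampling Foundational Transformer. In its rotation-invariant mode, all tokens start with the same embedding. Normalized attention would keep them equal forever, so SFT adds a positive *leak* to the normalizing denominator. The authors found that the token matrix then gains rank layer by layer. They called this **rank injection**, and asked how much of the relative information it can move into the tokens.

It cannot always move all of it. Some non-congruent 3-D clouds are indistinguishable to every distance-only network (Pozdnyakov & Ceriotti, 2022; Li et al., 2023). These examples do not say how severe the failure can be. On graphs it is very severe: a path needs $\Omega(n)$ layers, an asymmetric cubic graph stays at rank one, and all cubic graphs on $n$ vertices receive the same output. Any graph with adjacency matrix $\mathbf A$ can be encoded in the distances of $n$ points in $\mathbb R^n$, using the Gram matrix $n\mathbf I+\mathbf A$. So all three failures occur for point clouds of high dimension.

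We show that none of them occurs in $\mathbb R^3$. For full attention, exact arithmetic and clouds of $n$ distinct points, our contributions are:

- **Depth.** $O(\log n)$ layers reach the full separating power of the architecture.
- **Rank.** The injected rank is at least a constant fraction of the number of symmetry orbits. It is $\Omega(n)$ on every cloud without symmetry.
- **Ambiguity.** The number of mutually indistinguishable, non-congruent clouds is bounded independently of $n$.
- **Geometry.** We classify the sufficiently large finite sets in $\mathbb R^3$ whose points all see the same distances.

Complete proofs are in Appendix B.

## 2 Related works

**Relative positional encodings.** Luo et al. (2022) showed that normalized attention with relative encodings cannot separate identical input tokens. Message passing is limited by color refinement, also called the 1-WL test (Xu et al., 2019; Morris et al., 2019). Transformers with relative encodings have a similar description (Zhang et al., 2023; Black et al., 2024). Our Proposition 4.1 adapts this correspondence to leaky attention, using the finite witness method of Amir et al. (2023). On graphs, color refinement can take $n-1$ rounds (Kiefer & McKay, 2020).

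**Distance-only point cloud models.** Delle Rose et al. (2023) proved that three rounds of the $(d-1)$-WL test determine every cloud in $\mathbb R^d$. This settles color refinement in the plane. In $\mathbb R^3$ it requires an embedding for each *pair* of points. For color refinement itself, Pozdnyakov & Ceriotti (2022) and Li et al. (2023) found 3-D counterexamples. Hordan et al. (2024) and Li et al. (2025) proved completeness outside a set of measure zero. Complete 3-D models are obtained by strengthening the architecture, as in those two papers and in Dym et al. (2026). We leave the architecture unchanged and bound its failure on the exceptional set. We know of no earlier sublinear bound on the depth, or constant bound on the ambiguity, that holds for all 3-D clouds.

**Distance-invariant sets.** Sets whose points all see the same distances appear in the theory of spherical codes (Delsarte et al., 1977). They are the finite case of *uniformly distributed measures*. Kirchheim & Preiss (2002) proved that such measures have analytic support, and classified those with bounded support in the plane. We use their Gaussian test functions, and Lemma B.2 is the finite case of their planar result.

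## 3 Background

A **cloud** $X$ is a set of $n\ge2$ distinct points in $\mathbb R^3$, each with a label from a fixed finite alphabet. The labels may all be equal. Two clouds are **congruent** if a label-preserving isometry, possibly a reflection, maps one onto the other. We write $\operatorname{orb}(X)$ for the number of orbits of the symmetry group of $X$ on its points.

Each point is a token whose initial embedding depends only on its label. Let $\mathbf D[i,j]=|x_i-x_j|^2$, and let $\mathbf Q,\mathbf K,\mathbf V$ be token-wise affine functions of the current embeddings. An SFT head without sampling computes

$$
\mathbf S[i,j]=\frac{\sum_{k=1}^d\max(\mathbf Q[i,k],\mathbf K[j,k])}{\sqrt d}\operatorname{Softplus}(a\mathbf D[i,j]+b)+a'\mathbf D[i,j]+b',
$$

$$
\operatorname{Head}[i]=\frac{\sum_j\operatorname{ReLU}(\mathbf S[i,j])\,\mathbf V[j]}{\sum_j\operatorname{ReLU}(\mathbf S[i,j])+\operatorname{leak}_i}.
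$$

The leak is positive. It may depend on the embedding of token $i$ and on the multiset of all embeddings. A **layer** applies a token-wise GeLU network to the old embedding and the head outputs. A **network** is a stack of layers. It separates two clouds if their multisets of final embeddings differ.

**Color refinement** starts with $c_0(x)$ equal to the label of $x$, and sets

$$
c_{t+1}(x)=\Big(c_t(x),\ \{\!\{(c_t(y),|x-y|):y\in X\}\!\}\Big).
$$

A **class** at time $t$ is the set of all points with one color $c_t$. The partition into classes is **stable** once a round splits no class, after which it never changes.

A finite set $Y$ is **distance-invariant** if the multiset $\{\!\{|x-y|:y\in Y\}\!\}$ is the same for all $x\in Y$.

## 4 Method

### 4.1 Overview

We first build a network whose token matrix has rank equal to the number of color classes. We then study those classes. A class that survives one round of refinement is distance-invariant, and we show that a large distance-invariant set has a large rotational symmetry. This reduces every cloud to one with classes of bounded size, where linear algebra finishes the argument.

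### 4.2 Network Construction

Keep one coordinate of the embedding $h(x)$ equal to $1$. Take constant queries and keys, $a'=b'=0$, and leak $1$. A head with scalar values then has the form

$$
\operatorname{Head}_{a,b,v}(x)=\frac{\sum_y\operatorname{Softplus}(a|x-y|^2+b)\,\langle v,h(y)\rangle}{1+\sum_y\operatorname{Softplus}(a|x-y|^2+b)}.\tag{1}
$$

Let $g(x)$ concatenate $h(x)$ with $6n+1$ such heads. The next embedding consists of the constant $1$ and $8n+1$ features $\operatorname{GeLU}(\langle u,g(x)\rangle+e)$. The initial embedding consists of $1$ and the one-hot label.

**Proposition 4.1.**

1. *In any network, the embedding of $x$ after $t$ layers is a function of $c_t(x)$, and this function is the same for all clouds.*
2. *For each $n$, the parameters above can be chosen so that the following holds after every layer $t$. For any two $n$-point clouds, the embeddings of the distinct colors $c_t$ occurring in them are linearly independent.*

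Part 1 remains true with residual connections and layer normalization. The construction in part 2 uses neither.

### 4.3 Theoretical Analysis Summary

**Theorem 4.2 (main theorem).** *There is an absolute constant $C$ such that, for every $n$, some network $\mathcal N_n$ with $\lceil20\log_2n\rceil+C$ layers and $O(n)$ heads and width has the following properties on all $n$-point clouds $X\subset\mathbb R^3$.*

1. *If any network separates two tokens of $X$, or separates $X$ from another $n$-point cloud, then so does $\mathcal N_n$.*
2. *The final token matrix has rank at least $\operatorname{orb}(X)/C$. No network exceeds rank $\operatorname{orb}(X)$.*
3. *At most $C$ congruence classes of $n$-point clouds have the same sum of final embeddings as $X$.*

The known counterexamples show that $C$ cannot be $1$ in part 3. Theorem 4.2 follows from Proposition 4.1 and the next statement, which does not refer to any architecture.

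**Theorem 4.3.** *There is an absolute constant $C$ such that, with $T=\lceil20\log_2n\rceil+C$, every $n$-point cloud $X\subset\mathbb R^3$ satisfies the following.*

1. *Its partition into classes is stable at time $T-1$.*
2. *Every stable class is a union of at most $C$ symmetry orbits.*
3. *At most $C$ congruence classes of clouds have the same multiset of colors $c_T$ as $X$.*

Its geometric core is the following result.

**Theorem 4.4.** *Every sufficiently large finite distance-invariant set in $\mathbb R^3$ is a single orbit of its symmetry group. It is a union of at most four congruent regular polygons with a common axis, lying on one or two circles.*

The proofs proceed as follows.

- **Step 1:** Classify large distance-invariant sets on two parallel circles (B.3).
- **Step 2:** Classify the possible limits of distance-invariant sets (B.4).
- **Step 3:** Show that a large distance-invariant set lies on at most two parallel circles (B.5). Sets that fill the sphere are excluded by the angle-excess formula and the hairy ball theorem.
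- **Step 4:** Show that, after $O(\log n)$ rounds, all classes are bounded modulo one rotational symmetry of the whole cloud (B.6).
- **Step 5:** Divide out that symmetry and compare moments of bounded order (B.7).

### 4.4 Complexity Analysis

A layer of $\mathcal N_n$ has $O(n^2)$ parameters and takes $O(n^3)$ arithmetic operations and activation evaluations. The whole network therefore has $O(n^2\log n)$ parameters. The construction measures what the architecture can express and is not proposed as a fast implementation.

## 5 Conclusion

With full attention and exact arithmetic, leaky attention can inject a constant fraction of the maximum possible rank into every 3-D cloud, at logarithmic depth. Its incompleteness is also bounded. A constant number of extra bits identifies the cloud among those with the same output, however many points it has.

**Limitations and Future Works.**

- The constant $C$ comes from a compactness argument, and we give no numerical value for it.
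- We prove no matching lower bound on depth. A constant number of layers may suffice.
- The results give no noise margin and say nothing about training.
- We do not cover token sampling or SFT's additional encoding of surface normals.
- The proof uses the geometry of $S^2$. We do not know whether Theorem 4.3 has an analogue in each higher dimension.

## A Notations

| Symbol | Meaning |
|---|---|
| $\{\!\{\cdot\}\!\}$ | A multiset |
| $S^2$, $B(x,r)$ | The unit sphere and a closed Euclidean ball |
| $Y(x)$ | The *profile* $\{\!\{\langle x,y\rangle:y\in Y\}\!\}$ |
| $z$, $w=\rho e^{i\theta}$ | Height and horizontal position, relative to an axis through $0$ |
| $\widehat A(k)$ | $\sum_{\theta\in A}e^{ik\theta}$, for a finite set of angles $A$ |
| $T_k$ | The Chebyshev polynomial, $T_k(\cos\theta)=\cos k\theta$ |
| $\mathbb Z_N$ | The rotations about the axis by multiples of $2\pi/N$ |

## B Theoretical Analysis

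### B.1 Tools

We use four published results.

**(E1)** (Leshno et al., 1993.) If $\sigma$ is continuous and not a polynomial, the functions $\sigma(\langle u,\cdot\rangle+e)$ span a dense subspace of the continuous functions on any compact subset of Euclidean space. Hence a finitely supported signed measure that annihilates all of them is zero.

**(E2)** (Plünnecke–Ruzsa; see Tao & Vu, 2006.) If a finite subset $E$ of an abelian group has $|E-E|\le K|E|$, then $|3E-2E|\le K^5|E|$. Here $3E-2E=E+E+E-E-E$.

**(E3)** (See Krantz & Parks, 2002.) The zero set of a nonzero real-analytic function on a connected analytic surface is, outside a discrete set, a one-dimensional analytic submanifold.

**(E4)** (Raz, 2020.) Any $m\ge2$ points on an irreducible algebraic curve of degree at most $b$ in $\mathbb R^3$ determine $\Omega_b(m^{4/3})$ distinct distances, unless the curve is an algebraic helix. In $\mathbb R^3$, the algebraic helices are the lines and circles.

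We also record a direct computation. Let $y$ be drawn from the circles $z=\pm h$ of $S^2$, according to a mixture of uniform distributions on those circles or on regular polygons with at least five vertices. For a unit vector $x$ of height $z$,

$$
\mathbb E\langle x,y\rangle^2=h^2z^2+\tfrac12(1-h^2)(1-z^2),\qquad
\mathbb E\langle x,y\rangle^4=\tfrac16+\tfrac13z^2-\tfrac7{18}z^4\quad\text{if }h^2=\tfrac13.\tag{2}
$$

### B.2 Leaky Attention Performs Color Refinement

The next lemma is an analytic case of the finite witness theorem (Amir et al., 2023).

**Lemma B.1.** *Let $F:\mathbb R^p\times\mathbb R^q\to\mathbb R$ be analytic. For almost every $(\theta_1,\dots,\theta_{p+1})$, each $\xi$ with $F(\xi,\theta_j)=0$ for all $j$ satisfies $F(\xi,\cdot)\equiv0$.*

*Proof.* Suppose $F(\xi,\cdot)\not\equiv0$ vanishes at every $\theta_j$. For each $j$, some $\theta$-derivative of $F$, possibly of order zero, vanishes at $(\xi,\theta_j)$ while its $\theta$-gradient does not. These $p+1$ equations have independent gradients. The bad tuples $(\xi,\theta_1,\dots,\theta_{p+1})$ therefore lie in countably many manifolds of dimension $q(p+1)-1$. Their projection to $\mathbb R^{q(p+1)}$ has measure zero. ∎

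*Proof of Proposition 4.1.* Part 1 follows by induction, since $c_{t+1}(x)$ records every input of the update at $x$.

Part 2 holds at $t=0$. Assume it holds at time $t$. For a fixed labeling, all embeddings are analytic in the coordinates. There are finitely many labelings and token indices, so Lemma B.1 applies to all of them at once.

Suppose $x\in X$ and $x'\in X'$ give equal values in (1) for all $(a,b,v)$. Let $1+Z$ and $1+Z'$ be the two denominators. Taking $v$ to select the constant coordinate gives $Z/(1+Z)=Z'/(1+Z')$, so $Z=Z'$. This is where the leak is needed.

The numerators now agree for all $v$. By linear independence, the sums of $\operatorname{Softplus}(a|x-y|^2+b)$ agree color by color. By (E1), so do the multisets of distances. Lemma B.1, with $\xi=(X,X')\in\mathbb R^{6n}$, gives $6n+1$ heads for which $g(x)=g(x')$ exactly when $c_{t+1}(x)=c_{t+1}(x')$.

Finally, apply Lemma B.1 to

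$$
\sum_{i=1}^{2n}\lambda_i\operatorname{GeLU}(\langle u,g(x_i)\rangle+e),
$$

where $x_i$ runs over both clouds and $\xi=(X,X',\lambda)\in\mathbb R^{8n}$. If $\lambda$ is a linear relation among the new embeddings, this sum vanishes for all $(u,e)$. By (E1), $\lambda$ sums to zero on each color. This proves linear independence. ∎

### B.3 Distance-Invariant Sets on Circles

**Lemma B.2.** *Let $A$ be a nonempty distance-invariant subset of a circle, and let $k\ge1$ be least with $\widehat A(k)\ne0$. Then $A$ is a union of one or two regular $k$-gons.*

*Proof.* Let $m=|A|$, and let $e_j$ be the elementary symmetric functions of the numbers $e^{i\theta}$, $\theta\in A$. Newton's identities give $k\le m$, $e_1=\dots=e_{k-1}=0$ and $e_k\ne0$. The numbers have modulus one, so $|e_{m-k}|=|e_k|$. Thus $m=k$ or $m\ge2k$.

If $m=k$, the numbers are the roots of $u^m+(-1)^me_m$, a regular polygon. Suppose $m\ge2k$. The sum

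$$
\sum_{\varphi\in A}\cos k(\theta-\varphi)=\operatorname{Re}\big(e^{-ik\theta}\widehat A(k)\big)
$$

is constant on $A$. So $e^{ik\theta}$ takes at most two values on $A$, each at most $k$ times. Hence $A$ consists of two full $k$-gons. ∎

**Lemma B.3.** *Let $\Gamma\subset S^2$ be a circle, and let $Y\subset\Gamma\cup(-\Gamma)$ be distance-invariant. If $|Y|$ exceeds an absolute constant, then $Y$ is a union of at most four regular $k$-gons about the axis of $\Gamma$, for a single $k$. Its symmetry group is transitive.*

*Proof.* If $Y$ lies on one of the circles, apply Lemma B.2. Two $k$-gons on a circle are exchanged by a reflection.

Otherwise, $Y$ has nonempty angle sets $A$ and $B$ at heights $h>0$ and $-h$. The function $\langle x,\sum_y y\rangle$ is constant on $Y$. If $\sum_y y\ne0$, then $Y$ would lie in a plane containing three points of one circle, which would miss the other circle. So $\sum_y y=0$, and $|A|=|B|=:m$.

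After division by $1-h^2$, the inner products in $Y$ are $\pm\alpha+\cos(\theta-\varphi)$, where $\alpha=h^2/(1-h^2)>0$. For $x\in Y$ with angle $\theta$, let $P_x$ and $Q_x$ be the counting measures of the values $\cos(\theta-\varphi)$ over its own circle and the other circle. Fix $x,x'\in Y$ and put $\nu=P_x-P_{x'}$. Distance invariance says that

$$
Q_{x'}-Q_x\ \text{ is the translate of }\nu\text{ by }2\alpha.\tag{3}
$$

We show that $\nu=0$ by bounding its number of atoms from below and from above.

*Lower bound.* Let $k\ge1$ be least with $(\widehat A(k),\widehat B(k))\ne(0,0)$, so $k\le m$. Each function

$$
f_\ell(\theta)=\sum_{\varphi\in A}(\alpha+\cos(\theta-\varphi))^\ell+\sum_{\varphi\in B}(-\alpha+\cos(\theta-\varphi))^\ell
$$

is constant on $A$. The coefficient of $e^{-ik\theta}$ is $2^{-k}(\widehat A(k)+\widehat B(k))$ in $f_k$, and $(k+1)\alpha2^{-k}(\widehat A(k)-\widehat B(k))$ in $f_{k+1}$. One of these two functions is therefore nonconstant, which gives $m\le2(k+1)$.

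The measure $\nu$ annihilates $T_0,\dots,T_{k-1}$. If it is nonzero, it has $s\ge k+1\ge m/2$ atoms.

*Upper bound.* We count consecutive differences along a curve, in the manner of Jarník (1926). Put $E=A\cup B$. There are at most $2m$ distinct inner products in $Y$, so $|E-E|\le8m$. By (E2), $|3E-2E|=O(m)$.

The Fejér kernel $\Phi(t)=\sum_{|j|<k}(1-|j|/k)e^{ijt}$ is nonnegative, and is at least $4k/\pi^2$ for $|t|\le\pi/k$. Also $\sum_{\varphi\in A}\Phi(\theta-\varphi)=m$ for every $\theta$. Since $k=\Theta(m)$, every arc of length $O(1/m)$ contains $O(1)$ points of $A$.

Suppose $\nu\ne0$. Put $\eta=4\pi/(s-1)=O(1/m)$ and $W=(2E-2E)\cap(0,\eta]$. Each element of $A+W\subset3E-2E$ has $O(1)$ representations, so $|W|=O(1)$.

By (3), the atoms of $\nu$ give $s$ pairs $(a_j,b_j)\in[0,\pi]^2$ with both entries in $E-E$ and

$$
\cos b_j=\cos a_j+2\alpha.
$$

Order them so that both coordinates increase. At least $(s-1)/2$ of the consecutive difference vectors lie in $W\times W$.

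The curve $\cos b=\cos a+2\alpha$ has slope $\lambda$ only where $1-\cos^2a=\lambda^2(1-(\cos a+2\alpha)^2)$. Since $\alpha\ne0$, this equation has at most two solutions in $[0,\pi]$. By the mean value theorem, each difference vector occurs at most twice. Thus $s\le4|W|^2+1=O(1)$, which is impossible for large $m$.

*Conclusion.* Both $P_x$ and $Q_x$ are independent of $x\in Y$. So $A$ and $B$ are distance-invariant, and $|\widehat A(j)|^2=m\int T_j\,dP_x=|\widehat B(j)|^2$ for all $j$. By Lemma B.2, each is a union of $m/k\le2$ regular $k$-gons.

If $m=k$, a half-turn about a horizontal axis exchanges the two polygons. If $m=2k$, rotate so that $\widehat A(k)>0$. Integrating $T_k$ against $P_x$ and $Q_x$ shows that $\cos k\theta$ is constant on $A$ and constant on $B$. So $e^{ik\theta}$ takes the values $e^{\pm ia}$ on $A$ and $e^{\pm ib}$ on $B$, with $|\cos a|=|\cos b|$. Hence $B=A+\psi$ with $\psi\in\{0,\pi/k\}$. The group generated by $\mathbb Z_k$, $(\theta,z)\mapsto(-\theta,z)$ and $(\theta,z)\mapsto(\theta+\psi,-z)$ is transitive on $Y$. ∎

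### B.4 Limit Measures

**Lemma B.4.** *Let $M\subset\mathbb R^3$ be a plane or $S^2$. Let $\mu$ be a nonzero Radon measure of polynomial growth on $M$, with support $\Sigma\ne M$. Suppose $F(r)=\mu(B(x,r))$ does not depend on $x\in\Sigma$. Then one of the following holds.*

- *$\Sigma$ is discrete and $F(0)>0$.*
- *$\mu$ is a multiple of length on $\Sigma$, and $\Sigma$ is a locally finite family of parallel lines, one circle, or two circles $\pm\Gamma\subset S^2$.*

*Proof.* Following Kirchheim & Preiss (2002), put $u(x,\lambda)=\int e^{-\lambda|x-y|^2}d\mu(y)$ and fix $x_0\in\Sigma$. The function

$$
G(x)=\int_1^2\big(u(x,\lambda)-u(x_0,\lambda)\big)^2d\lambda
$$

is real-analytic and vanishes on $\Sigma$. If $G(x)=0$, uniqueness of Laplace transforms gives $\mu(B(x,r))=F(r)>0$ for all $r>0$. So the zero set of $G$ is exactly $\Sigma$.

If $\mu$ has an atom, all points of $\Sigma$ are atoms of equal mass, and $\Sigma$ is discrete. Otherwise $\Sigma$ has no isolated points. By (E3), it consists of analytic arcs outside a discrete set. For a compact subarc $I$, Fubini's theorem gives

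$$
\operatorname{length}(I)\,\frac{F(r)}{2r}=\int\frac{\operatorname{length}(I\cap B(y,r))}{2r}\,d\mu(y)\longrightarrow\mu(I)\qquad(r\to0).
$$

Thus $\mu$ is $c$ times length, for one constant $c>0$.

At a smooth point where the curvature in $\mathbb R^3$ is $\kappa$, Taylor expansion gives $F(r)/c=2r+\kappa^2r^3/12+o(r^3)$. So $\kappa$ is the same at all smooth points. A curve of constant curvature in a plane or sphere is part of a line or circle, and $G$ then vanishes on that whole line or circle. Two distinct such curves cannot meet, because $\liminf F(r)/r\ge4c$ at a common point. Hence $\Sigma$ is a locally finite disjoint union of parallel lines or of congruent circles.

Suppose $\Gamma$ is one of several circles. Subtracting the contribution of $\Gamma$ from $F$ shows that $\operatorname{dist}(x,\Sigma\setminus\Gamma)$ is constant on $\Gamma$. Some other circle $\Gamma'$ is then at one fixed distance from infinitely many points of $\Gamma$. The points of $M$ at that distance from $\Gamma'$ lie on at most two circles coaxial with $\Gamma'$, so $\Gamma$ is coaxial with $\Gamma'$. For distinct congruent circles, this forces $M=S^2$ and $\Gamma'=-\Gamma$. Repeating the argument with both circles subtracted shows that there is no third. ∎

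### B.5 Rigidity of Large Distance-Invariant Sets

**Proposition B.5.** *Every sufficiently large distance-invariant set $Y\subset S^2$ lies in $\Gamma\cup(-\Gamma)$ for some circle $\Gamma$.*

*Proof.* Each polynomial $p_\ell(x)=|Y|^{-1}\sum_y\langle x,y\rangle^\ell$ is constant on $Y$. Taking $\ell=1$ shows that a distance-invariant subset of $S^2$ with nonzero centroid lies on a circle. We also use the following fact.

> **(R)** If $Y$ is large and some $p_\ell$ with $\ell\le4$ is nonconstant on $S^2$, then some circle contains at least $|Y|/8$ points of $Y$, and $p_\ell$ is constant on that circle.

Indeed, $Y$ lies on an algebraic curve of degree at most $8$, and one irreducible component contains at least $|Y|/8$ of its points. These points determine at most $|Y|$ distances. By (E4), the component is a circle.

Suppose now that $Y_i$ are counterexamples with $|Y_i|\to\infty$. All have centroid zero. We pass to subsequences freely.

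**Step 1: $p_2$ is constant on $S^2$ for large $i$.** Otherwise (R) gives a circle $\Gamma$ on which the nonzero quadratic form $q(x)=p_2(x)-c|x|^2$ vanishes, where $c$ is the value of $p_2$ on $Y_i$.

If $\Gamma=\{z=h\}$ with $h\ne0$, then $q$ vanishes on the cone over $\Gamma$. It is therefore a multiple of $z^2-h^2|x|^2$, and $Y_i\subset\Gamma\cup(-\Gamma)$.

If $\Gamma=\{z=0\}$, then $q=z(\lambda z-L(w))$ for a real linear form $L$. Here $L\ne0$, since otherwise $Y_i\subset\Gamma$. The polynomial

$$
P(w)=(1-|w|^2)\big(\lambda^2(1-|w|^2)-L(w)^2\big)^2
$$

has degree at most $6$, is nonnegative on the unit disc, and vanishes at $w_y$ for all $y\in Y_i$.

Since $\Gamma$ contains at least $13$ points of $Y_i$, the functions $p_1,\dots,p_6$ are constant on $\Gamma$. So the moments of the points $w_y$ up to order $6$ are rotation invariant. Hence $\sum_yP(e^{i\theta}w_y)=0$ for every $\theta$. For $y\notin\Gamma$, this makes $L^2$ constant on the circle of radius $|w_y|$, so $y$ is a pole. But a pole is orthogonal to at least $13$ points of $Y_i$, while a point of $\Gamma$ is orthogonal to at most $4$. So $Y_i\subset\Gamma$, again a contradiction.

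**Step 2: taking limits.** Let $\delta_i=\max_{o\in S^2}\operatorname{dist}(o,Y_i)$. We may assume one of two regimes.

- *Spherical:* $\delta_i$ is bounded below. We leave $Y_i$ unchanged.
- *Planar:* $\delta_i\to0$. Given any centers $o_i\in S^2$, we move $o_i$ to the origin with horizontal tangent plane, and dilate by $1/\delta_i$.

In either regime, give all points of the resulting set equal mass, so that a unit ball about any one of them has mass $1$. Every set of diameter $1$ then has mass at most $1$, so balls of radius $R$ have mass $O((1+R)^3)$. Covering a unit ball by sets of diameter $\varepsilon\le1$ shows that the $\varepsilon$-ball about each point has mass $\Omega(\varepsilon^3)$.

The measures therefore have subsequential vague limits, on $S^2$ or on the plane, and their supports converge locally to the support of the limit. The distribution of distances from a point depends on neither that point nor $o_i$, and we may assume it converges. Every limit then has $\mu(B(x,r))=F(r)$ on its support, with one common function $F$.

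Some limit misses an open set: in the planar regime, take $o_i$ attaining $\delta_i$. By Lemma B.4, either $F(0)>0$ or $F(r)=\Theta(r)$ near $0$. In both cases no limit has full support, because $\Omega(r^{-2})$ disjoint $r$-balls in a bounded region would have unbounded total mass. So either all limits are discrete, or all are supported on curves.

Planar limits meet every closed unit disc. The spherical limit has centroid zero and, by Step 1, isotropic second moments.

**Step 3: discrete limits with large clusters.** Suppose the limits are discrete. Let $\gamma>0$ be the distance from an atom to the nearest other atom. In the spherical regime, isotropy gives $\gamma<2$.

By convergence of supports, rescaled distances in $Y_i$ are either $o(1)$ or at least $\gamma-o(1)$. So $Y_i$ splits into clusters of rescaled diameter $o(1)$. All clusters are distance-invariant, with the same multiset of distances.

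Suppose their common size tends to infinity. Each cluster has nonzero centroid, so it lies on a circle. By Lemma B.2, it consists of regular polygons whose number of vertices tends to infinity. The mean squared distance in a cluster is twice its squared Euclidean radius. So all these circles have the same geodesic radius $R$, and each cluster is $o(R)$-dense in its circle.

Fix a cluster with center $o\in S^2$. Let $o_1,\dots,o_J$ be the centers of the other clusters within rescaled distance $\gamma+\varepsilon$, for a small fixed $\varepsilon$. The number $J\ge1$ is bounded. Let $o_j$ have geodesic distance $d_j$ and direction $\theta_j$ from $o$, with $d_1$ smallest. We have $R=o(d_j)$, and $d_j$ is bounded away from $\pi$. So the point of the cluster in direction $\theta$ has geodesic distance

$$
\min_j\big(d_j-R-R\cos(\theta-\theta_j)\big)+o(R)
$$

from the other clusters. This is at most $d_1-2R+o(R)$ near $\theta_1$. Near a direction at angle at least $\pi/J$ from every $\theta_j$, it is at least $d_1-R-R\cos(\pi/J)-o(R)$. This contradicts distance invariance.

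**Step 4: discrete limits with bounded clusters.** Since $|Y_i|\to\infty$, this can happen only in the planar regime. Each point then has at most $K$ others within unscaled distance $2\delta_i$, where $K$ does not depend on $i$. We use an area obstruction, similar in spirit to that of Margulis & Mozes (1998).

Triangulate the faces of the convex hull of $Y_i$ and project radially to $S^2$. Each face cuts off an empty cap, so all edges have chord length at most $2\delta_i$. Vertex degrees are at most $K$, and by distance invariance there are at most $K$ edge lengths.

Order the corners of each triangle, and let its *type* $\tau$ be its ordered triple of side lengths. The pair $(\tau,j)$ determines the angle at corner $j$. The *type* $\sigma$ of a vertex lists the numbers $m_\sigma(\tau,j)$ of corners of each kind around it. Consider the linear system

$$
\sum_\sigma m_\sigma(\tau,j)\,v_\sigma=f_\tau\qquad\text{for all }(\tau,j),
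$$

indexed by the types that occur. Counting vertices and triangles gives a nonzero solution in nonnegative integers. Up to renaming, only finitely many such systems exist for a given $K$. So there is also a nonzero solution in nonnegative integers bounded in terms of $K$ alone. It has $f\ne0$.

For this solution, multiply each equation by the angle at $(\tau,j)$ and add. The angles around a vertex sum to $2\pi$, and those of a spherical triangle sum to $\pi$ plus its area. Hence

$$
\sum_\tau f_\tau\operatorname{area}(\tau)=\pi\Big(2\sum_\sigma v_\sigma-\sum_\tau f_\tau\Big).
$$

The left side is positive and $O_K(\delta_i^2)$. The right side is an integer multiple of $\pi$. This is impossible for large $i$.

**Step 5: curves in the planar regime.** Every limit is a family of parallel lines, because it meets every unit disc. The distance $\gamma>0$ from a line to the nearest other line is determined by $F$.

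Let $\chi(t)=\max(0,2-t)$, and let $\pi_o$ be the projection onto the tangent plane at $o\in S^2$. On that plane, define the symmetric operator

$$
H_i(o)=\sum_{y,y'\in Y_i}\chi\Big(\frac{|y-o|}{\delta_i}\Big)\,\chi\Big(\frac{2|y-y'|}{\gamma\delta_i}\Big)\,\pi_o(y-y')\,\pi_o(y-y')^{\top}.
$$

It is continuous in $o$. For any centers $o_i$, suitable positive multiples of $H_i(o_i)$ converge along a subsequence to an operator of rank one, since only pairs on the same line contribute in the limit. So for large $i$, $H_i(o)$ has distinct eigenvalues at every $o$. Its top eigenspace is a continuous tangent line field on $S^2$. As $S^2$ is simply connected, this field can be oriented, contradicting the hairy ball theorem.

**Step 6: curves in the spherical regime.** Zero centroid and isotropy force the limit to be uniform on the two circles $z=\pm1/\sqrt3$. The polynomials $p_4$ converge to a polynomial whose restriction to $S^2$ is the quartic in (2). That quartic has nonzero derivative at $z=\pm1/\sqrt3$. So for large $i$, $p_4$ is strictly monotone along meridians within two fixed thin bands around these circles, and the bands contain $Y_i$.

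By (R), a circle $\Gamma_i$ contains at least $|Y_i|/8$ points. Any limit of $\Gamma_i$ has positive mass, so it is one of the two limit circles. Thus $\Gamma_i$ and $-\Gamma_i$ each cross every meridian within their band. The even polynomial $p_4$ takes the same value on them as on $Y_i$. Monotonicity gives $Y_i\subset\Gamma_i\cup(-\Gamma_i)$, the final contradiction. ∎

*Proof of Theorem 4.4.* The sum of squared distances is constant on a distance-invariant set, so the set lies on a sphere about its centroid. Apply Proposition B.5 and Lemma B.3. ∎

These two results apply to any sphere containing the set. We use them in the following form.

**Corollary B.6.** *There is a constant $C_0\ge40$ with the following property. A distance-invariant set of more than $C_0$ points on a sphere centered at $0$ is a union of at most four regular $N$-gons about one axis through $0$. Both $\rho>0$ and $|z|$ are constant on it.*

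### B.6 Reduction to Bounded Classes

Translate $X$ so that its centroid is $0$. Since $\sum_y|x-y|^2=n|x|^2+\sum_y|y|^2$, the norm is constant on each class from time $1$ on. So for $t\ge1$, two points $x,x'$ of one class stay together at time $t+1$ exactly when $Y(x)=Y(x')$ for every class $Y$ at time $t$.

**Proposition B.7.** *There is an absolute constant $K$ such that, at some time $t_0\le20\log_2n+21$, one of the following holds.*

- **(A)** *Every class has at most $K$ points.*
- **(B)** *The labeled cloud is invariant under $\mathbb Z_N$ for some $N\ge3$ and some axis through $0$. Every class is a union of at most $K$ orbits of $\mathbb Z_N$, and $\rho$ and $|z|$ are constant on it.*

*Proof.* **Finding an axis.** Start with a class other than $\{0\}$ at time $1$. Whenever it splits, follow a smallest part, as in the pruning method of congruence testing (see Kim & Rote, 2016). By time $1+\log_2n$ we reach a class $Y$ that survives a round, so $Y$ is distance-invariant. Let $t_1\le2+\log_2n$ be the end of that round. Both $|x|$ and $Y(x)$ are constant on every class at time $t_1$.

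- Suppose $|Y|\le C_0$ and $Y$ contains two independent vectors. A point is determined up to two choices by its norm and its inner products with these vectors. So classes have at most $2C_0^2$ points, and (A) holds.
- Suppose $Y$ lies on a line through $0$. With this line as axis, $|z|$ is constant on each class.
- Suppose $|Y|>C_0$. With the axis of Corollary B.6, equation (2) shows that $z^2$ takes at most two values on each class.

We may thus assume that each class lies on at most four circles about a fixed axis, where a circle may degenerate to a point.

**Making class sizes comparable.** Call a class *off-axis* if it contains a point outside the axis. If there is none, (A) holds. Otherwise, let $s_t$ be the least size of an off-axis class at time $t\ge t_1$. This sequence is nonincreasing.

For an off-axis class $Z$, Newton's identities give $\sum_{y\in Z}w_y^k\ne0$ for some $1\le k\le|Z|$. As $x(\theta)$ runs over any nondegenerate circle about the axis,

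$$
\theta\longmapsto\sum_{y\in Z}\langle x(\theta),y\rangle^k\tag{4}
$$

is then a trigonometric polynomial of degree exactly $k$. It takes each value at most $2k$ times. So every class at time $t+1$ has at most $8s_t$ points.

There is a time $t$ with $t_1\le t\le t_1+19\log_2n$ and $s_{t+19}>s_t/2$. Put $s=s_t$ and $t_0=t+19$. If $s$ is below a suitable absolute constant, (A) holds. Assume from now on that $s$ is large.

Each class at time $t+1$ has at most $17$ parts at time $t_0$: at most $15$ are off-axis and at most $2$ lie on the axis. So in one of the $18$ intervening rounds, none of its parts splits. Fix such a round for each class, and call its off-axis parts in that round *blocks*.

Every block is distance-invariant and has size in $(s/2,8s]$. By Corollary B.6, a block $Y$ consists of at most four regular $N_Y$-gons, with $s/8<N_Y\le8s$. Their axis is our axis, because three vertices of each polygon lie on one of the four circles. The blocks cover exactly the points of $X$ outside the axis.

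**Finding a common rotation.** Let $Y,Y'$ be blocks, where the round of $Y$ is no later than that of $Y'$. Then $Y(x)$ is constant on $Y'$. For $Z=Y$, the function (4) is a nonconstant trigonometric polynomial of degree at most $4$ in $N_Y\theta$. It is constant on a regular $N_{Y'}$-gon, where $e^{iN_Y\theta}$ takes $N_{Y'}/\gcd(N_Y,N_{Y'})$ values. There can be at most $8$ such values, so

$$
\gcd(N_Y,N_{Y'})>s/64.
$$

Now fix any block $Y$. For every block $Y'$, the integer $N_Y/\gcd(N_Y,N_{Y'})$ is less than $512$. Therefore $N=N_Y/\gcd(N_Y,512!)$ divides every $N_{Y'}$, and $N\ge s/(8\cdot512!)\ge3$.

The group $\mathbb Z_N$ preserves all blocks and fixes the axis, so it preserves the labeled cloud and all its classes. At time $t_0$, each class lies on the axis or in a block, and a block has at most $8s/N=O(1)$ orbits. This proves (B). ∎

### B.7 Proofs of the Main Theorems

In case (A), put $\tilde x=x$ and regard each point as its own orbit. In case (B), orbits are those of $\mathbb Z_N$, and we put

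$$
\tilde x=\begin{cases}(\cos N\theta,\ \sin N\theta,\ 2\operatorname{sgn}z),&\rho>0,\\(0,\ 0,\ 2\operatorname{sgn}z),&\rho=0.\end{cases}
$$

For a union of orbits $Y$, let $\tilde Y$ be the multiset with one point $\tilde y$ per orbit.

**Lemma B.8.** *Let $N\ge3$, and let $Y,Y'$ be finite $\mathbb Z_N$-invariant sets on whose union $(\rho,|z|)$ is constant. Let $x,x'$ have equal $(\rho,|z|)$. Then $Y(x)=Y'(x')$ if and only if $\tilde Y(\tilde x)=\tilde Y'(\tilde x')$.*

*Proof.* Write $\epsilon=\operatorname{sgn}(z_xz_y)$. If $x$ or $Y$ lies on the axis, both profiles record exactly the multiset of values of $\epsilon$. Otherwise,

$$
\frac{\langle x,y\rangle}{\rho_x\rho_y}=\epsilon\alpha+\cos(\theta_x-\theta_y),\qquad\langle\tilde x,\tilde y\rangle=4\epsilon+\cos N(\theta_x-\theta_y),
$$

with a fixed $\alpha\ge0$. The second quantity determines $\epsilon$ and $\cos N(\theta_x-\theta_y)$. These determine the profile of $x$ against the orbit of $y$, which proves the "if" direction.

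For the converse, it suffices to show that the counting measures of $\cos(\theta_x-\theta_y)$ agree for each value of $\epsilon$ separately. This is immediate if $\alpha=0$, since then $\epsilon=0$ throughout.

Let $\alpha>0$, and call these measures $P_\pm$ and $P'_\pm$. Then $\nu'=P'_--P_-$ is the translate of $\nu=P_+-P'_+$ by $2\alpha$. By $\mathbb Z_N$-invariance, both annihilate $T_j$ whenever $N\nmid j$.

Suppose $\nu\ne0$. Let $k\ge0$ be the order of its first nonzero moment, which is the same for $\nu'$. Then $\int T_k\,d\nu\ne0$, so $N\mid k$ and $N\nmid k+1$. The polynomial $T_{k+1}$ has no term of degree $k$, so the moments of order $k+1$ of both measures vanish. But translation gives

$$
\int u^{k+1}d\nu'-\int u^{k+1}d\nu=2\alpha(k+1)\int u^k\,d\nu\ne0,
$$

a contradiction. ∎

*Proof of Theorem 4.3.* Part 2 follows from Proposition B.7.

**Part 1.** For $t\ge t_0$, let $V_t$ be the span of the polynomials

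$$
v\longmapsto\sum_{\tilde y\in\tilde Y}\langle v,\tilde y\rangle^j,
$$

over all classes $Y$ at time $t$ and all $0\le j\le K$. These spaces increase with $t$ and have dimension at most $\Delta=\binom{K+3}3$.

Power sums up to order $K$ determine a multiset of at most $K$ numbers. Using Lemma B.8 in case (B), two points $x,x'$ of one class therefore stay together at time $t+1$ exactly when every polynomial in $V_t$ agrees at $\tilde x$ and $\tilde x'$. If $V_{t+1}=V_t$, the partition is stable at time $t+1$. This happens for some $t\le t_0+\Delta$.

**Part 3.** Consider all centered clouds with a given multiset of colors $c_T$. By part 1, their classes correspond to one another. Corresponding classes have the same label, size and norm, and corresponding pairs of classes have the same profiles. We first divide these clouds into boundedly many groups. The clouds satisfying (A) form one group.

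For a cloud satisfying (B) but not (A), the size of the largest class is $N$ times an integer at most $K$. So there are at most $K$ possible values of $N$.

Let $a$ be a unit vector on the axis. Since $N\ge3$, the traceless part of $\sum_{y\in Y}yy^\top$ is

$$
\beta_Y\big(aa^\top-\tfrac13\mathbf I\big),\qquad\beta_Y=|Y|\big(z^2-\tfrac12\rho^2\big).
$$

Profiles and norms determine the inner products of these matrices, hence all products $\beta_Y\beta_Z$. So the list $(\beta_Y)$ is determined up to one global sign. Together with the norms, this leaves at most two possibilities for the entire list of values $(\rho,|z|)$. Group these clouds by $N$ and by this list, and rotate their axes to be vertical. There are at most $2K+1$ groups in all.

Fix a group. The profiles of $\tilde Y$ against the points of $\tilde Z$ are the same in all its clouds, by Lemma B.8 in case (B). So the moment vectors

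$$
m_Y=\sum_{\tilde y\in\tilde Y}\big(1,\tilde y,\tilde y^{\otimes2},\dots,\tilde y^{\otimes K}\big)
$$

have the same Gram matrix in all its clouds. Choose at most $\Delta$ classes whose vectors form a basis of the span. Every other $m_Y$ is a linear combination of these, with the same coefficients in every cloud of the group.

List the at most $\Delta K$ points $\tilde y$ of the chosen classes, class by class. Each entry of the Gram matrix of this list belongs to a known profile of size at most $K$. So at most $K^{(\Delta K)^2}$ Gram matrices occur.

Suppose two clouds give the same matrix. An orthogonal map $U$ sends one list to the other. It then sends each basis vector $m_Y$, and hence every $m_Y$, to its counterpart. Moments up to order $K$ determine all one-dimensional projections of a multiset of at most $K$ points, and so determine the multiset. Thus $U$ sends every $\tilde Y$ to its counterpart.

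In case (A), $U$ is a congruence. In case (B), each Gram entry determines its vertical and horizontal parts separately, because the first lies in $\{-4,0,4\}$ and the second in $[-1,1]$. We may therefore choose $U\in O(2)\times O(1)$. Its horizontal part $\theta\mapsto\pm\theta+\psi$ lifts to $\theta\mapsto\pm\theta+\psi/N$. Corresponding classes have equal $\rho$ and $|z|$, so the lifted map is a congruence.

There are therefore at most $(2K+1)K^{(\Delta K)^2}$ congruence classes. ∎

*Proof of Theorem 4.2.* Let $\mathcal N_n$ be the network of Proposition 4.1 with $T$ layers. By linear independence, the rank of its token matrix equals the number of classes at time $T$. For the same reason, two clouds have equal sums of embeddings exactly when they have equal multisets of colors $c_T$. Theorem 4.3 now gives part 3 and the lower bound in part 2. The upper bound in part 2 holds because tokens in one orbit always have the same color.

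For part 1, tokens of $X$ with equal colors $c_T$ have equal colors forever, by stability. Suppose two clouds have equal multisets of colors $c_T$. Both are stable at time $T-1$, so their classes correspond with equal multisets of distances. By induction, corresponding classes have equal colors at all later times. By Proposition 4.1, no network separates such tokens or such clouds. ∎
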